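\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\newcommand{\e}{\mathrm{e}}
\newcommand{\nT}[1]{\|#1\|_{L^2_T}}
\newcommand{\col}[2]{\left[\begin{smallmatrix}#1\\ #2\end{smallmatrix}\right]}

\title{A short proof of the $L^2_T$-error bound for\\ time-limited balanced truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-limited balanced truncation is a model order reduction scheme for linear systems that are only of interest on a finite interval $[0,T]$. For reachable and observable time-invariant systems with zero initial state, Redmann bounded its $L^2_T$-error by a weighted sum of the neglected time-limited singular values. We give a short and self-contained proof of this theorem with the same constants. After an exponential damping, each step of the truncation removes one singular value $\sigma$. We show that its error is at most $\sigma$ times the distance between two signals in a ball whose radius is the norm of the input. The factor $2$ in the bound comes from the diameter of this ball. The argument needs two applications of the product rule and the triangle inequality. Without the damping, it proves the classical bound of Enns and Glover for stable minimal systems.
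\end{abstract}

\section{Introduction}\label{sec:intro}

A fine spatial discretization of an evolution equation can have so many state variables that repeated simulation becomes too expensive. Model order reduction looks for a small system with almost the same input-output behavior, and an error bound certifies that the small system can be trusted.

The systems treated here have the form
\begin{equation}\label{eq:system}
\dot x_o(t)=A_ox_o(t)+B_ou(t),\quad x_o(0)=0,\quad y(t)=C_ox_o(t),\quad t\in[0,T],
\end{equation}
with $A_o\in\mathbb R^{n\times n}$, $B_o\in\mathbb R^{n\times m}$, $C_o\in\mathbb R^{p\times n}$ and $0<T<\infty$. Inputs are required to satisfy $\nT{u}^2:=\int_0^T\|u(t)\|_2^2\,dt<\infty$. We suppose that \eqref{eq:system} is reachable and observable, so that the time-limited Gramians
\begin{equation}\label{eq:gramians}
P_T:=\int_0^T\e^{A_os}B_oB_o^\top\e^{A_o^\top s}\,ds,\qquad
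Q_T:=\int_0^T\e^{A_o^\top s}C_o^\top C_o\e^{A_os}\,ds
\end{equation}
are positive definite. As for any two positive definite matrices \cite{Antoulas}, there is an invertible $S$ with
\[
SP_TS^\top=S^{-\top}Q_TS^{-1}=\Sigma_T=\diag(\sigma_{T,1},\dots,\sigma_{T,n}),\qquad \sigma_{T,1}\ge\dots\ge\sigma_{T,n}>0 .
\]
The $\sigma_{T,j}$ are the time-limited singular values. Time-limited balanced truncation (BT), due to Gawronski and Juang \cite{GJ}, passes to the realization $(A,B,C):=(SA_oS^{-1},SB_o,C_oS^{-1})$ and keeps its first $r$ coordinates as the reduced order model (ROM).

For unrestricted BT \cite{Moore}, where $A_o$ is Hurwitz and $T=\infty$, the $\mathcal H_\infty$-error is at most twice the sum of the distinct neglected singular values. Enns \cite{Enns} proved this by factorizing the transfer function of the error, and Glover \cite{Glover} by an all-pass dilation. The shortest time domain proof known to us goes back to Willems \cite{Willems} and to Sandberg and Rantzer \cite{SR}; see also \cite[Section~3.1]{BSF}. It sets up equations for the difference and for the sum of the full and the reduced state. The residual of the truncation enters the energy estimates for both, and the two estimates are weighted so that it cancels.

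For time-limited BT, an $\mathcal H_2$-type bound was given in \cite{RK}. The $L^2_T$-bound studied here is Theorem~2.2 of Redmann \cite{Redmann}, who combines the sum and difference technique with a Schur complement and two applications of Gronwall's lemma.

Our contribution is a simpler proof of Redmann's theorem. Its core is Lemma~\ref{lem:step}, which compares the output error with the error in one auxiliary output. The sum of the states is not used, and the residual enters neither of our two estimates, so there is nothing to cancel. We are not aware of an earlier proof along these lines, but several ingredients are known. The energy identity \eqref{eq:ball} is standard. It occurs, for instance, in the proof of \cite[Theorem~4.7]{RedmannNL}, where its negative term is dropped, whereas that is the term we use. The matrix $D$ below is a rescaling of the matrix $\Sigma^2-\sigma^2I$ from Glover's construction. Removing one singular value at a time, and obtaining the factor $2$ from an all-pass property, are ideas of \cite{Enns,Glover}. Finally, we reduce the time-limited case to Lemma~\ref{lem:step} by two familiar devices, shifting the state matrix \cite{YCAX,RedmannNL} and enlarging the input matrix to turn a Lyapunov inequality into an equation \cite[Chapter~4]{DP}. No error bound from these works is used.

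\section{Reduced system and proof of the error bound for time-limited BT}\label{sec:bound}

Differentiate the integrands in \eqref{eq:gramians}, integrate over $[0,T]$ and transform with $S$. With $F_T:=S\e^{A_oT}B_o$ and $G_T:=C_o\e^{A_oT}S^{-1}$, the result is
\begin{equation}\label{eq:lyap}
A\Sigma_T+\Sigma_TA^\top=-BB^\top+F_TF_T^\top,\qquad
A^\top\Sigma_T+\Sigma_TA=-C^\top C+G_T^\top G_T .
\end{equation}
For $1\le r<n$, let $A_{11}$ be the leading $r\times r$ block of $A$, let $B_1$ consist of the first $r$ rows of $B$, and let $C_1$ consist of the first $r$ columns of $C$. The system and its truncation to order $r$ are
\begin{equation}\label{eq:pair}
\begin{aligned}
\dot x&=Ax+Bu,& x(0)&=0,& y&=Cx,\\
\dot x_r&=A_{11}x_r+B_1u,\quad& x_r(0)&=0,\quad& y_r&=C_1x_r .
\end{aligned}
\end{equation}
States are absolutely continuous, and relations between derivatives hold almost everywhere. If we pad the reduced state with zeros, $\hat x:=\col{x_r}{0}$, then $y_r=C\hat x$ and
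\begin{equation}\label{eq:galerkin}
\dot{\hat x}\ \text{ and }\ A\hat x+Bu\ \text{ agree in their first $r$ entries.}
\end{equation}
We first remove a single singular value in the absence of $F_T$ and $G_T$. Inequalities between symmetric matrices are meant in the sense of quadratic forms.

\begin{lemma}\label{lem:step}
Consider \eqref{eq:pair} for an arbitrary real triple $(A,B,C)$. Suppose that
\begin{equation}\label{eq:hyp}
A\Sigma+\Sigma A^\top=-BB^\top,\qquad A^\top\Sigma+\Sigma A\le-C^\top C,
\end{equation}
where $\Sigma=\diag(\sigma_1,\dots,\sigma_r,\sigma,\dots,\sigma)$ and $\sigma_1,\dots,\sigma_r\ge\sigma>0$. Then
\[
\nT{y-y_r}\le2\sigma\nT{u}.
\]
\end{lemma}

\begin{proof}
With $K:=B^\top\Sigma^{-1}$, the equation in \eqref{eq:hyp} reads $A^\top\Sigma^{-1}+\Sigma^{-1}A=-K^\top K$. So $z=x$ satisfies
\begin{equation}\label{eq:ball}
\frac{d}{dt}\,z^\top\Sigma^{-1}z=2z^\top\Sigma^{-1}(Az+Bu)=\|u\|_2^2-\|Kz-u\|_2^2 .
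\end{equation}
By \eqref{eq:galerkin}, so does $z=\hat x$, because $\Sigma^{-1}\hat x$ vanishes beyond its first $r$ entries.

The diagonal matrix $D:=\Sigma-\sigma^2\Sigma^{-1}\ge0$ also vanishes beyond its first $r$ diagonal entries. Hence \eqref{eq:galerkin} and \eqref{eq:hyp} give, for $x_-:=x-\hat x$,
\begin{equation}\label{eq:compare}
\frac{d}{dt}\,x_-^\top Dx_-=2x_-^\top DAx_-\le\sigma^2\|Kx_-\|_2^2-\|Cx_-\|_2^2 .
\end{equation}
The differentiated quantities are nonnegative and start at zero, so the right-hand sides of \eqref{eq:ball} and \eqref{eq:compare} have nonnegative integrals over $[0,T]$. Therefore
\begin{equation}\label{eq:chain}
\nT{y-y_r}\overset{\eqref{eq:compare}}{\le}\sigma\nT{Kx-K\hat x}
\le\sigma\big(\nT{Kx-u}+\nT{K\hat x-u}\big)
\overset{\eqref{eq:ball}}{\le}2\sigma\nT{u},
\end{equation}
as claimed.
\end{proof}

In geometric terms, $Kx$ and $K\hat x$ lie in the ball of radius $\nT{u}$ around $u$, and the error is at most $\sigma$ times their distance. The next remark relates this to the earlier proofs and is not needed afterwards.

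\begin{remark}\label{rem:compare}
The sum and difference technique rests on a storage function in $x_-$ and $x_+:=x+\hat x$. By the parallelogram law, this function can be written as
\[
x_-^\top\Sigma x_-+\sigma^2x_+^\top\Sigma^{-1}x_+
=x_-^\top Dx_-+2\sigma^2x^\top\Sigma^{-1}x+2\sigma^2\hat x^\top\Sigma^{-1}\hat x .
\]
The derivative of each term on the left contains the residual $A\hat x+Bu-\dot{\hat x}$, which is why these terms have to be treated together. Each term on the right obeys a dissipation inequality of its own, and the last two obey the same one.

The error estimate loses nothing by this separation. If the values at time $T$ are kept, \eqref{eq:ball} says that both pairs $(Kz,\Sigma^{-1/2}z(T))$, $z\in\{x,\hat x\}$, lie on the sphere of radius $\nT{u}$ around $(u,0)$ in $L^2_T\times\mathbb R^n$. Integrating \eqref{eq:compare} then gives
\[
\nT{y-y_r}^2+\|\Sigma^{1/2}x_-(T)\|_2^2\le\sigma^2\big(\nT{Kx_-}^2+\|\Sigma^{-1/2}x_-(T)\|_2^2\big)\le4\sigma^2\nT{u}^2 .
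\]
This version does not use $D\ge0$, so it holds for all positive $\sigma_1,\dots,\sigma_r,\sigma$.
\end{remark}

We return to the balanced realization of \eqref{eq:system} and prove Redmann's theorem. In \cite{Redmann}, $A_o$ is assumed to be Hurwitz, but stability plays no role here.

\begin{theorem}[{\cite[Theorem~2.2]{Redmann}}]\label{thm:main}
Let \eqref{eq:system} be reachable and observable, and let $y_r$ be the output of the ROM of order $r$ obtained by time-limited BT, with zero initial state. Let $\tilde\sigma_{T,1}>\dots>\tilde\sigma_{T,\kappa}$ be the distinct values in the list $\sigma_{T,r+1},\dots,\sigma_{T,n}$, and let $m_1,\dots,m_\kappa$ be their multiplicities in this list. Put $r_1:=r$ and $r_{i+1}:=r_i+m_i$, so that $r_{\kappa+1}=n$. Then, for all $u\in L^2_T$,
\[
\nT{y-y_r}\le2\big(\tilde\sigma_{T,1}c_{T,1}+\dots+\tilde\sigma_{T,\kappa}c_{T,\kappa}\big)\nT{u},
\]
where $c_{T,i}:=\e^{k_iT/2}$ and
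\[
k_i:=\max\Big\{\big\|G_T\Sigma_T^{-1/2}\col{I_{r_{i+1}}}{0}\big\|_2^2,\ \big\|F_T^\top\Sigma_T^{-1/2}\col{I_{r_{i+1}}}{0}\big\|_2^2\Big\}.
\]
\end{theorem}

\begin{proof}
Let $y_{r_i}$ be the output of the truncation to order $r_i$, with $y_{r_{\kappa+1}}=y$. Fix $i$, write $k=k_i$, and let a tilde on a matrix denote its restriction to the first $r_{i+1}$ state coordinates. Since $\Sigma_T$ is diagonal, \eqref{eq:lyap} also holds for the restricted matrices, and the definition of $k$ gives $\tilde F_T\tilde F_T^\top\le k\tilde\Sigma_T$ and $\tilde G_T^\top\tilde G_T\le k\tilde\Sigma_T$. Put $R:=(k\tilde\Sigma_T-\tilde F_T\tilde F_T^\top)^{1/2}$ and $A_k:=\tilde A-\frac k2I$. Subtracting $k\tilde\Sigma_T$ from both restricted equations yields
\[
A_k\tilde\Sigma_T+\tilde\Sigma_TA_k^\top=-\tilde B\tilde B^\top-RR^\top,\qquad
A_k^\top\tilde\Sigma_T+\tilde\Sigma_TA_k\le-\tilde C^\top\tilde C .
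\]
Thus Lemma~\ref{lem:step} applies, with $\sigma=\tilde\sigma_{T,i}$, to the triple $(A_k,[\tilde B\ \ R],\tilde C)$ and its truncation to order $r_i$. Let $w(t):=\e^{-kt/2}$. For the input $\col{wu}{0}$, the states of these two systems are $w$ times the unshifted ones, so their outputs are $wy_{r_{i+1}}$ and $wy_{r_i}$. As $c_{T,i}^{-1}\le w\le1$ on $[0,T]$,
\[
\nT{y_{r_{i+1}}-y_{r_i}}\le c_{T,i}\nT{wy_{r_{i+1}}-wy_{r_i}}
\le2\tilde\sigma_{T,i}c_{T,i}\nT{wu}\le2\tilde\sigma_{T,i}c_{T,i}\nT{u}.
\]
Summing over $i=1,\dots,\kappa$ and using the triangle inequality finishes the proof.
\end{proof}

The proof uses the Gramians only through \eqref{eq:lyap}. If $A_o$ is Hurwitz and the infinite Gramians are balanced instead, \eqref{eq:lyap} holds with $F_T=0$ and $G_T=0$. Then all $k_i$ vanish, neither shift nor enlargement is needed, and letting $T\to\infty$ gives the bound of \cite{Enns,Glover}.

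The form of the bound that does not refer to $S$ follows as in \cite{Redmann}.

\begin{corollary}[{\cite[Corollary~2.3]{Redmann}}]\label{cor:main}
In the setting of Theorem~\ref{thm:main},
\[
\nT{y-y_r}\le2c_T\big(\tilde\sigma_{T,1}+\dots+\tilde\sigma_{T,\kappa}\big)\nT{u},
\]
where $c_T:=\exp\big(\frac T2\max\{\|C_o\e^{A_oT}Q_T^{-1/2}\|_2^2,\ \|B_o^\top\e^{A_o^\top T}P_T^{-1/2}\|_2^2\}\big)$.
\end{corollary}

\begin{proof}
Deleting columns does not increase the spectral norm, so $c_{T,i}\le c_{T,\kappa}$. The definition of $S$ gives
\[
G_T\Sigma_T^{-1}G_T^\top=C_o\e^{A_oT}Q_T^{-1}\e^{A_o^\top T}C_o^\top,\qquad
F_T^\top\Sigma_T^{-1}F_T=B_o^\top\e^{A_o^\top T}P_T^{-1}\e^{A_oT}B_o .
\]
Taking norms shows that $c_{T,\kappa}=c_T$.
\end{proof}

\section{An explicit example}

Numerical tests of Corollary~\ref{cor:main} are reported in \cite[Section~3]{Redmann}. To illustrate the proof, we use a system that can be solved by hand. Let $A_o=-I_2$, $B_o=C_o=\diag(2,\sqrt2)$ and $r=1$. This system is already balanced, with
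\[
\Sigma_T=(1-\e^{-2T})\diag(2,1),\qquad c_T=\exp\Big(\frac{T}{\e^{2T}-1}\Big).
\]
For the constant input $u=\col01$, we have $\hat x=0$ and $y(t)=2(1-\e^{-t})u$. Hence
\[
\frac{\nT{y-y_r}}{\nT{u}}=2\Big(1-\frac{3-4\e^{-T}+\e^{-2T}}{2T}\Big)^{1/2}.
\]
Both this ratio and its bound $2c_T(1-\e^{-2T})$ tend to $2$ as $T\to\infty$, so the factor $2$ cannot be lowered. The chain \eqref{eq:chain} shows why. Lemma~\ref{lem:step} applies with the limit $\Sigma=\diag(2,1)$, for which $Kx=y$ and $K\hat x=0$. The first inequality in \eqref{eq:chain} is therefore an equality. Moreover, $Kx(t)\to2u$ as $t\to\infty$, and $0$ and $2u$ are opposite points of the ball around $u$.

\section{Conclusions}

We have reproved Redmann's $L^2_T$-error bound for time-limited BT, for reachable and observable systems with zero initial state, with unchanged constants. In this proof, each factor of $2\tilde\sigma_{T,i}c_{T,i}$ has its own source. The $2$ comes from the diameter of a ball that is determined by the reachability equation alone. The singular value comes from the comparison \eqref{eq:compare} of two outputs of the state error, in which the input does not appear. The constant $c_{T,i}$ is the cost of undoing an exponential damping.

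\end{document}
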